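# Higher order asymptotics for the minimax MSE on gross error neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric log-concave location model with a fixed proportion $\varepsilon<1/2$ of gross errors. We show that the minimax mean squared error (MSE), taken over all estimators, is
$$b^2+\frac{\sigma^2}{n}+\frac{c^*+o(1)}{n\log n},$$
and we give all three constants in closed form. The sample median attains the first term but not the second, and no monotone equivariant estimator attains the second. All three terms are attained by a one-step estimator whose score is a deconvolved version of Vaaler's extremal approximation to the sign function. The matching lower bound comes from contaminations that, near the median, concentrate on a lattice with mesh of order $(n\log n)^{-1/2}$.

## 1 Motivation/introduction

### 1.1 The risk of the median as starting point

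Ruckdeschel (2010a) expands the maximal MSE of the sample median on gross error neighborhoods of radius $r/\sqrt n$. To keep the untruncated risk finite, he thins out the neighborhoods by discarding samples of which half or more is contaminated. His Remark 3.3(a) points to a fixed radius, which his expansion reaches only formally.

A fixed radius is the setting in which the median is optimal: by Huber (1964), it has the smallest maximal asymptotic bias $b$. The leading term $b^2$ of its MSE is therefore unavoidable, and all the benefit of a larger sample lies in the higher order terms. We ask which of these terms are unavoidable too, and what the best possible expansion is.

### 1.2 Description of the main result and discussion

Let $R_n$ be the minimax MSE over all estimators on the thinned out neighborhoods. With the constants of subsection 1.3, we prove
$$R_n=b^2+\frac{\sigma^2}{n}+\frac{4\pi^2}{3}\,\frac{b\lambda}{I}\,\frac{1+o(1)}{n\log n}.\tag{1.1}$$
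For the median, the coefficient of $1/n$ is $\sigma^2(1+b\lambda)$. For every monotone equivariant estimator it is at least $\sigma^2+b\lambda/I$.

The mechanism is as follows. Under the worst contamination, the median sits on a slope of the density. This turns its variance into an additional bias of order $1/n$, which enters the MSE multiplied by $2b$. The additional bias cannot simply be subtracted, since the data need not reveal its direction.

In a one-step estimator, the same bias arises because the noise of the starting estimator blurs the sign score. This noise is nearly normal, and it can be deconvolved at negligible cost up to the frequency $(\frac12 I\,n\log n)^{1/2}$. What remains is to approximate the sign function by a band-limited function bounded by 1. The constant in (1.1) comes from this extremal problem.

**Earlier work.** Huber (1968) found exact finite sample minimax estimators for the probabilities of over- and undershooting. For the MSE, sharp results have been confined to classes of estimators. Rieder (1994) treats asymptotically linear estimators on shrinking neighborhoods. Ruckdeschel (2010b,c) obtains higher order expansions and second order optimality among monotone M-estimators. For a fixed radius, Fraiman, Yohai and Zamar (2001) optimize functions of asymptotic bias and variance among M-estimators.

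Results covering all estimators give the order of the risk up to constant factors; see Chen, Gao and Ren (2018) and, for adversarial replacement, Peng and Neykov (2026) and Hammami (2026). We know of no published determination of the second or third term of (1.1).

Several of our tools are borrowed. The lower bound perturbs the least favorable pair of Huber (1965), and compares a posterior with a normal law through Stein's equation, as do Ley, Reinert and Swan (2017). Band-limited deconvolution kernels and logarithmic rates are familiar from Carroll and Hall (1988) and Stefanski and Carroll (1990), and sample splitting from Schick (1986). The extremal function is that of Vaaler (1985). A duality between approximation and indistinguishable mixtures also underlies Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

### 1.3 Setup

The ideal distribution $F$ has a positive, even density $f\in C^2(\mathbb R)$, and
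$$\Lambda=-f'/f\quad\text{is strictly increasing and Lipschitz.}\tag{1.2}$$
This covers the normal and the logistic model. It implies that $f$, $f'$ and $f''$ decay exponentially. Both $F$ and $\varepsilon\in(0,1/2)$ are fixed and known. We observe
$$X_i=(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di},\qquad i=1,\dots,n,$$
where $X_i^{\rm id}\sim F(\cdot-\theta)$, $U_i\sim{\rm Bin}(1,\varepsilon)$ and $X_i^{\rm di}\sim H$ are all independent, and $H$ is arbitrary. With $K=\sum U_i$, put
$$R_n(S)=\sup_{\theta,H}E\big[(S-\theta)^2\,\big|\,K<n/2\big],\qquad R_n=\inf_S R_n(S).$$
The infimum is over all measurable estimators.

Define
$$b=F^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad p(x)=(1-\varepsilon)f(|x|-b).$$
Then $p$ is the density of a law $P$ that lies in the neighborhoods of both $\theta=b$ and $\theta=-b$. Its score is $s(x)=-p'(x)/p(x)=\operatorname{sign}(x)\Lambda(|x|-b)$. We set
$$p_0=p(0),\qquad \sigma=\frac1{2p_0},\qquad \lambda=\Lambda(b),\qquad I=\int s^2\,dP .$$
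For even $n$, the median ${\rm Med}_n$ is the midpoint of the two central order statistics. Fourier transforms are $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$.

### 1.4 Organization of the paper

Section 2 treats monotone estimators. Section 3 contains the main theorem, the optimal estimator and some ramifications. Section 4 evaluates the constants in the normal model. All proofs are in the appendix.

## 2 The median and other monotone estimators

The first statement is a fixed radius counterpart of Ruckdeschel (2010a, Theorem 3.2). It serves as our benchmark.

**Proposition 2.1.** $R_n({\rm Med}_n)=b^2+\sigma^2(1+b\lambda)/n+O(n^{-3/2})$.

Part of the excess over $\sigma^2/n$ is forced by monotonicity alone.

**Theorem 2.2.** *Let each $S_n$ be translation equivariant and nondecreasing in every observation. Then*
$$\liminf_n\, n\big(R_n(S_n)-b^2\big)\ge\sigma^2+b\lambda/I .$$

This applies to location M-estimators with monotone scores, to L-estimators with nonnegative weights, and to the Hodges–Lehmann estimator. Their tuning may depend on $n$, $\varepsilon$ and $F$ in any way.

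## 3 Higher order asymptotics for the minimax MSE

### 3.1 Main theorem

**Theorem 3.1.** *Under (1.2),*
$$\lim_{n\to\infty}\ n\log n\,\Big(R_n-b^2-\frac{\sigma^2}n\Big)=c^*:=\frac{4\pi^2}3\,\frac{b\lambda}{I}.$$
*The limit is attained by the estimator $S_n^*$ of subsection 3.2 if its parameter $\eta$ tends to 0 sufficiently slowly.*

**Remark 3.2.**

(a) The thinning only serves to make the risk finite. The proof gives the same expansion without thinning if $\theta$ is restricted to $[-\bar\theta,\bar\theta]$ for some $\bar\theta>b$.

(b) The contaminations in the lower bound are not remote outliers. They are those of Huber's pair, multiplied near the median by a Fejér kernel with period close to $(8\pi^2/(I\,n\log n))^{1/2}$. Rounding the contamination to this lattice saves a little mass, which is then spent on a larger bias. The lattice reveals almost nothing about which side is contaminated, because the center of $P$ cannot be located precisely enough.

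### 3.2 Construction of the estimator

Both halves of the theorem rest on the following pair of dual statements.

**Lemma 3.3.** *Let $0<\eta\le1/100$.*

(a) *There is an even Schwartz function $u\ge-1$ such that $\hat u(\xi)=0$ for $|\xi|<2\pi-\eta$ and*
$$c_u:=-\int|x|\,u(x)\,dx\ge\tfrac16-\eta .$$

(b) *There is an even Schwartz function $k$ with $\int k=1$ such that $\hat k(\xi)=0$ for $|\xi|>2\pi+\eta$, the function $\psi=\operatorname{sign}*k$ satisfies $|\psi|\le1$, and*
$$c_k:=\int x^2k(x)\,dx\le\tfrac16+\eta .$$

Fix $\eta$ and $k$. Clip $s$ at a large height and rescale it. This gives an odd function $\rho$ of bounded variation with
$$\int\rho s\,dP=1,\qquad v:=\int\rho^2dP\le 1/I+\eta .$$
Put $\kappa=\rho-\sigma\operatorname{sign}$ and
$$\kappa_\pm(x)=\kappa(x)1_{\{\pm x>0\}}-\int_{\{\pm y>0\}}\kappa\,dP .$$
Then $\kappa=\kappa_++\kappa_-$ and $\int_0^\infty\kappa s\,dP=0$. We use the scales
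$$\delta_j=n^{-1/2+j\eta}\quad(j=1,2,3),\qquad a_n=n^{-3/4+2\eta}.$$

Split the sample into $\lceil2/\eta\rceil$ blocks whose sizes differ by at most one. For a block $B$, let $B'$ be the next block in cyclic order. Let $B''$ consist of the remaining $n''$ observations. Put
$$\alpha=\frac{(1/2-10\eta)\log n}{(2\pi+\eta)^2},\qquad \ell^2=\frac v{n''\alpha},\qquad \hat k_n(\xi)=\hat k(\ell\xi)\,e^{\alpha\ell^2\xi^2/2},\qquad \Psi=\operatorname{sign}*k_n .\tag{3.1}$$
For each block $B$ we compute an estimate $S_B$ as follows.

1. **Test.** Let $M$ be the median of $B'$, and let $\hat G$ be the empirical law of $X_i-M$, $i\in B'$. Put
$$d_\pm=\sup_{x\ge0}\big|(\hat G-P)\{y:\pm y>x\}\big|,\qquad d_0=\hat G[-\delta_3,\delta_3]-2p_0\delta_3 .$$
Accept if $\max(d_+,d_-)\le\delta_2$ and $d_0\le a_n$.

2. **On acceptance**, put $T=M+\operatorname{ave}_{B''}\rho(X_i-M)$ and $W_\pm=\operatorname{ave}_{B''}\kappa_\pm(X_i-M)$, and let
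$$S_B=T+\sigma\operatorname{ave}_B\Psi(X_i-T)+\tfrac\lambda2\,(W_-^2-W_+^2).$$

3. **On rejection**, put $\Psi^\circ(x)=\max(-1,\min(1,x/(2\delta_3)))$, and let
$$S_B=M+\sigma\operatorname{ave}_B\Psi^\circ(X_i-M)+n^{-1+7\eta}\operatorname{sign}(d_--d_+).$$

Finally, $S_n^*$ is the projection of $\tilde S=\sum_B(|B|/n)S_B$ onto $[{\rm Med}_n-\delta_1,{\rm Med}_n+\delta_1]$. This estimator is translation equivariant and odd. In step 2, the deconvolution compensates for the variance of $T$, and the last term compensates for its squared bias.

### 3.3 Ramifications

Ruckdeschel (2010a) allows the vector $(X_i^{\rm di})$ to have any law on $\mathbb R^n$, independent of $(U_i,X_i^{\rm id})_{i\le n}$. Let $R_n'$ be the minimax MSE on these larger neighborhoods, thinned out as before. The first two terms and the order of the third do not change.

**Proposition 3.4.** *All limit points of $n\log n\,(R_n'-b^2-\sigma^2/n)$ lie in $[c^*,\,I\sigma^2c^*]$.*

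We do not determine the exact third constant for this larger class.

Comparing Proposition 2.1 with Theorem 3.1 shows that the median wastes a fixed fraction of the sample.

**Corollary 3.5.** *Let $n'=n'(n)\to\infty$. Then $R_{n'}({\rm Med}_{n'})-b^2\sim R_n-b^2$ if and only if $n'/n\to1+b\lambda$.*

## 4 Illustration of the results

For $F=\mathcal N(0,1)$ we have $\lambda=b$ and $I=1-2bp_0$. The table gives the coefficients of $1/n$ and the constant $c^*$.

| $\varepsilon$ | $b$ | $I$ | minimax: $\sigma^2$ | monotone bound: $\sigma^2+b^2/I$ | median: $\sigma^2(1+b^2)$ | $c^*$ |
|---|---|---|---|---|---|---|
| 0.10 | 0.140 | 0.901 | 1.98 | 2.00 | 2.02 | 0.29 |
| 0.25 | 0.431 | 0.765 | 3.36 | 3.60 | 3.99 | 3.19 |
| 0.40 | 0.967 | 0.710 | 11.12 | 12.44 | 21.54 | 17.35 |

In the sense of Corollary 3.5, the median needs about 2%, 19% and 94% more observations than a minimax estimator. The factor $1+b^2$ is unbounded as $\varepsilon\uparrow1/2$.

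For general $F$, with $f_0=f(0)$ and $f_2=f''(0)$, we have as $\varepsilon\to0$
$$\sigma^2(1+b\lambda)=\frac1{4f_0^2}\Big(1+2\varepsilon+\Big(3-\frac{f_2}{2f_0^3}\Big)\varepsilon^2\Big)+o(\varepsilon^2).$$
This agrees with the formal substitution $r=\varepsilon\sqrt n$ in Ruckdeschel (2010a, Theorem 3.2). Exactly half of the $f_2$-term belongs to $\sigma^2$. The other half is avoidable.

These comparisons are asymptotic, for fixed $\varepsilon$. The estimator $S_n^*$ is designed to attain the bound, and we make no claim about its behavior in small samples.

## Appendix A: Proofs

### A.1 Conventions and reductions

Constants may depend on $F$, $\varepsilon$ and fixed auxiliary choices, but not on $n$, $\theta$ or $H$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We use the inequalities of Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW). We also use Rosenthal's inequality: for independent centered $Z_i$ and $q\ge2$,
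$$\Big\|\sum Z_i\Big\|_q\le C_q\Big[\Big(\sum\|Z_i\|_2^2\Big)^{1/2}+\Big(\sum\|Z_i\|_q^q\Big)^{1/q}\Big].$$

**Removing the thinning.** The event $K\ge n/2$ has exponentially small probability.

For lower bounds, fix $\bar\theta>b$ and project the estimator onto $[-\bar\theta,\bar\theta]$. For $|\theta|\le\bar\theta$ this does not increase the loss, and it makes the loss bounded. Thinned and unthinned risks then differ by an exponentially small amount.

For upper bounds, our estimators lie within distance 1 of ${\rm Med}_n$. On $\{K<n/2\}$ their error is at most $1+\max_i|X_i^{\rm id}-\theta|$, which has fourth moment $O(n)$. By Cauchy–Schwarz, it suffices to bound the loss w.o.p. by a nonnegative variable and to compute the unthinned expectation of that variable. From now on, all probabilities are unthinned.

**Normalization for upper bounds.** By equivariance and oddness, we may assume that $\theta=b$ and that
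$$G=(1-\varepsilon)F(\cdot-b)+\mu,\qquad \mu=\varepsilon H,$$
has a median $m_G\le b$. Since $(1-\varepsilon)F(-b)+\varepsilon=1/2$, we have $m_G\ge0$. The ideal part of $G$ has a density bounded below on $[-1,b+1]$. So Hoeffding's inequality gives, w.o.p.,
$$|{\rm Med}_n-m_G|\le\delta_1/4,\qquad |M-m_G|\le\delta_1/4 .\tag{A.1}$$

### A.2 Proof of Proposition 2.1

Let ${\rm Med}^\circ\le{\rm Med}_n$ be the median after moving all contaminated observations to $-\infty$. W.o.p., $|{\rm Med}^\circ|\le\delta_1$ and ${\rm Med}_n\le b+\delta_1$. Hence the loss is w.o.p. at most $(b-{\rm Med}^\circ)^2$, with equality w.o.p. if $H$ is the point mass at $-1$.

The quantile function of the modified observations at $1/2+y$ is
$$b+F^{-1}\Big(\frac{1/2+y-\varepsilon}{1-\varepsilon}\Big)=2\sigma y-2\lambda\sigma^2y^2+O(|y|^3).$$
Insert the central uniform order statistic minus $1/2$ for $y$, or average over the two central ones. By symmetry the linear term has mean zero. The second moments, including the mixed one, are $1/(4n)+O(n^{-2})$. So on the event $|{\rm Med}^\circ|\le\delta_1$, the first two moments of ${\rm Med}^\circ$ are $-\lambda\sigma^2/(2n)$ and $\sigma^2/n$, up to $O(n^{-3/2})$. ∎

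### A.3 Proof of Lemma 3.3

Let $\chi$ be the squared Fourier transform of a smooth even probability density supported in $[-\frac12,\frac12]$. Then $\chi$ is an even Schwartz function, $0\le\chi\le1=\chi(0)$, and $\hat\chi$ is supported in $[-1,1]$. Let $R\ge1/\eta$.

(a) Put
$$u(x)=2\chi(x/R)\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\cos2\pi jx .$$
The Fejér kernel is nonnegative, so $u\ge-1$. The spectral condition holds because $1/R\le\eta$. Two integrations by parts and the Riemann–Lebesgue lemma give
$$\int_0^\infty x\chi(x/R)\cos(2\pi jx)\,dx\to-(2\pi j)^{-2}\qquad(R\to\infty).$$
Letting first $R$ and then $N$ tend to infinity, we get $c_u\to\pi^{-2}\sum_jj^{-2}=1/6$.

(b) Consider the odd function
$$V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{j\in\mathbb Z}\frac{\operatorname{sign}j}{(x-j)^2}+\frac2x\Big).$$
By Vaaler (1985, Lemma 5 and Theorem 6), $|V|\le1$ and $V'$ is integrable. The Fourier transform of $V'/2$ at $\xi=2\pi t$ is $\pi t(1-|t|)\cot\pi t+|t|$ for $0<|t|<1$, and 0 for $|t|\ge1$. Near the origin this is $1-\xi^2/12+O(|\xi|^3)$.

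For $x\to\infty$, the trapezoidal rule gives
$$1-V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big)=O(x^{-3}).$$
Thus $x(\operatorname{sign}x-V(x))$ is integrable. The Fourier transform of $\operatorname{sign}-V$ is $-i\xi/6+O(\xi^2)$, and therefore
$$\int x\,(\operatorname{sign}x-V(x))\,dx=1/6 .$$

Let $V_1=\operatorname{sign}*\chi/\int\chi$, and put
$$\psi=V_1+\chi(\cdot/R)(V-V_1),\qquad k=\psi'/2 .$$
At each point $\psi$ is a convex combination of $V$ and $V_1$, so $|\psi|\le1$. All derivatives of $V-V_1$ are bounded, so $k$ is a Schwartz function. It has the required spectrum. By dominated convergence, $c_k=\int x(\operatorname{sign}x-\psi(x))\,dx\to1/6$ as $R\to\infty$. ∎

### A.4 Proof of Theorem 3.1: the lower bound

Fix $\eta$, the function $u$ of Lemma 3.3(a), and $\tau>0$. Put $J=I+\tau^{-2}$, and fix $c$ with
$$0<c<2(1-\eta)(2\pi-\eta)^2/J .$$
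In this subsection,
$$h^2=\frac c{\log n},\qquad \ell=\frac h{\sqrt n},\qquad \gamma=\frac{2\sigma}{bn},\qquad w(x)=xu(x).$$

#### The contaminations

For $b'=b+O(1/n)$ let $\bar p(x)=(1-\varepsilon)f(|x|-b')$. For $x<0$ let $r(x)=1-f(x-b')/f(x+b')$. By (1.2), $r$ increases with $|x|$, and
$$0\le r(x)\le C|x|,\qquad r(x)=2\Lambda(b')|x|+O(x^2).$$
Define
$$q_+(x)=(1-\varepsilon)f(x-b')+1_{\{x<0\}}\,\bar p(x)\,(r(x)-\gamma)_+\,\big(1+u(x/\ell)\big),\qquad q_-(x)=q_+(-x).$$
The second summand of $q_+$ is nonnegative. We have
$$\begin{aligned}q_+/\bar p&=1-1_{\{x<0\}}\big[\min(r,\gamma)-(r-\gamma)_+u(x/\ell)\big]\\&=1-1_{\{x<0\}}\big[\gamma+2\Lambda(b')\ell w(x/\ell)\big]+O\big(\gamma1_{\{|x|\le C\gamma\}}+(\gamma+x^2)|u(x/\ell)|\big).\end{aligned}\tag{A.2}$$
Integrating against $\bar p$ gives
$$\int q_+=1+2p_0(b'-b)-\gamma/2-\lambda p_0c_u\ell^2+O(n^{-3/2}).$$
By continuity we can choose $b'=b+O(1/n)$ so that $\int q_+=1$. Then $q_\pm$ is a density in the neighborhood of $\theta=\pm b'$, and
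$$b'^2=b^2+2\sigma^2/n+b\lambda c_u\ell^2+O(n^{-3/2}).\tag{A.3}$$

#### The likelihood ratios

Let $g_\pm=q_\pm/p-1$. The function $\log(\bar p/p)$ is even and $O((1+|x|)/n)$. By (A.2), in $L^2(P)$,
$$\|g_\pm\|_2^2=O(\ell^3),\qquad \Big\|\tfrac12(g_+-g_-)-\tfrac\gamma2\operatorname{sign}+\lambda\ell w(\cdot/\ell)\Big\|_2=O(n^{-5/4}).$$
Let $Y_i$ be i.i.d. with law $P$, and put $L_\pm=\prod_i(1+g_\pm(Y_i))$. By orthogonality,
$$\Big\|L_\pm-1-\sum_i g_\pm(Y_i)\Big\|_2^2=(1+\|g_\pm\|_2^2)^n-1-n\|g_\pm\|_2^2=O(h^6/n).$$
Consequently
$$\tfrac12(L_+-L_-)=D-\lambda A,\qquad A=\ell\sum_iw(Y_i/\ell),\qquad \|D\|_2=\frac{\sigma/b+O(h^3)}{\sqrt n}.\tag{A.4}$$

Moreover, $|\log(1+g_\pm(x))|\le C\big((1+|x|)/n+\ell|w(x/\ell)|\big)$, and $\log(1+g_\pm)$ has $P$-mean $O(\ell^3)$. Rosenthal's inequality gives $\|\log L_\pm\|_q=O(n^{-1/4})$ for every $q$. Hence
$$L_\pm\ge1-n^{-1/8}\quad\text{w.o.p.}\tag{A.5}$$

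#### A random shift hides the lattice

Let $t\sim\mathcal N(0,\tau^2)$ be independent of the $Y_i$. Put $m=t/\sqrt n$ and $X_i=m+Y_i$. The norm of $A$ is of order $n^{-1/4}h^{3/2}$, but only a small part of $A$ can be predicted from $X$.

**Lemma A.1.** $\|E[A\mid X]\|_2=O(n^{-1/2}h^{5/2})$.

*Proof.* For a function $\zeta$ put
$$A_\zeta(y)=\ell\sum_i\zeta\Big(\frac{X_i-y/\sqrt n}\ell\Big),\qquad |\zeta|_*=\sup_x(1+|x|)^3|\zeta(x)|,$$
so that $A=A_w(t)$. Suppose $\int\zeta=0$. Since $p$ is Lipschitz, $EA_\zeta(t+y)=O(n\ell^3|\zeta|_*)$. Rosenthal's inequality then gives, uniformly in $y\in\mathbb R$,
$$\|A_\zeta(t+y)\|_q\le C_q|\zeta|_*\,n^{-1/4}h^{3/2}.\tag{A.6}$$

The posterior density of $t$ has logarithmic derivative $-J(y-\hat t)+\varrho(y)$ at $y$, where
$$\hat t=\frac1{J\sqrt n}\sum_is(X_i),\qquad \varrho(y)=\frac1{\sqrt n}\sum_i\big[s(X_i-y/\sqrt n)-s(X_i)\big]+Iy .$$
The function $s+\lambda\operatorname{sign}$ is Lipschitz, and $p$ is Lipschitz and of bounded variation. Hence
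$$|s(x+m)-s(x)|\le C\big(|m|+1_{\{|x|\le|m|\}}\big),\qquad \int s(x+m)\,P(dx)=Im+O(m^2).$$
Applying Rosenthal's inequality given $t$, and then integrating over $t$, we get
$$\|\varrho(t)\|_4=O(n^{-1/4}),\qquad \|t-\hat t\|_q=O(1)\ \text{ for all }q.\tag{A.7}$$

Let $\bar A=\int A_w\,d\mathcal N(\hat t,1/J)$. Splitting the normal law into two convolution factors gives
$$\bar A=\int A_{\tilde w}\,d\mathcal N(\hat t,\eta/J),\qquad \tilde w=w*\mathcal N(0,\alpha'),\qquad \alpha'=\frac{1-\eta}{Jh^2}.$$
The transform $\hat w$ vanishes for $|\xi|<2\pi-\eta$. By Fourier inversion and the choice of $c$,
$$|\tilde w|_*\le C\alpha'^3e^{-\alpha'(2\pi-\eta)^2/2}=O(n^{-1/4-\vartheta})$$
for some $\vartheta>0$. The density of $\mathcal N(\hat t,\eta/J)$ at $t+y$ is at most $C(1+(t-\hat t)^2)/(1+y^2)$. So (A.6), (A.7) and the inequalities of Minkowski and Hölder yield
$$\|\bar A\|_4=O(n^{-1/2-\vartheta}).\tag{A.8}$$

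Given $X$, let $\Xi$ be the bounded solution of Stein's equation
$$\Xi'(y)-J(y-\hat t)\,\Xi(y)=A_w(y)-\bar A .$$
Integration by parts against the posterior density gives
$$E[A\mid X]=\bar A-E[\Xi(t)\varrho(t)\mid X].\tag{A.9}$$
Explicitly, with the upper signs for $t\le\hat t$ and the lower signs otherwise,
$$\Xi(t)=\pm\int_0^\infty\big(A_w(t\mp y)-\bar A\big)\,e^{-Jy^2/2-Jy|t-\hat t|}\,dy .$$

Because of the spectral gap, $w$ has a Schwartz antiderivative $w_1$ with $\int w_1=0$. We have $A_w=-hA_{w_1}'$, so one more integration by parts gives
$$|\Xi(t)|\le C|\bar A|+h|A_{w_1}(t)|+hJ\int_{\mathbb R}|A_{w_1}(t+y)|\,(|y|+|t-\hat t|)\,e^{-Jy^2/2}dy .$$
By (A.6)–(A.8), $\|\Xi(t)\|_4=O(n^{-1/4}h^{5/2})$. By (A.9),
$$\|E[A\mid X]\|_2\le\|\bar A\|_2+\|\Xi(t)\|_4\|\varrho(t)\|_4=O(n^{-1/2}h^{5/2}).\qquad∎$$

#### The Bayes risk

Choose a fair sign, let $\theta=m\pm b'$, and draw the sample from $q_\pm(\cdot-m)$. Let $S$ be an estimator with values in $[-\bar\theta,\bar\theta]$. Parameters outside this interval contribute an exponentially small amount to its Bayes risk.

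Put $Z=S(X)-m$ and $z=\|Z\|_2$, under the joint law of Lemma A.1. By (A.4), the Bayes risk equals
$$b'^2+E\big[\tfrac12(L_++L_-)Z^2\big]-2b'E[(D-\lambda A)Z].$$
Since $A$ is centered and independent of $m$,
$$|E[AZ]|=|E[AS]|\le(z+\tau/\sqrt n)\,\|E[A\mid X]\|_2 .$$
By (A.4), (A.5) and Lemma A.1, the Bayes risk is therefore at least
$$b'^2+(1-n^{-1/8})z^2-2z\,\frac{\sigma+Ch^{5/2}}{\sqrt n}-\frac{Ch^{5/2}}n\ \ge\ b'^2-\frac{\sigma^2}n-\frac{C'h^{5/2}}n .\tag{A.10}$$
Since $h^{5/2}=o(1/\log n)$, (A.3) gives
$$\liminf_n\, n\log n\,(R_n-b^2-\sigma^2/n)\ge b\lambda c_uc .$$
Let $c$ increase to its upper bound, then let $\tau\to\infty$ and $\eta\to0$. The resulting bound is $b\lambda\cdot\frac16\cdot8\pi^2/I=c^*$. ∎

### A.5 Proof of Theorem 3.1: the upper bound

Fix $\eta$. We use the normalization of subsection A.1, and $\ell$ is now as in (3.1). Put $\Gamma=n^{1/4-4\eta}$.

On the support of $\hat k$ we have $e^{\alpha\xi^2/2}\le n^{1/4-5\eta}$, and differentiation in $\xi$ only adds powers of $\log n$. Hence, for every $q$,
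$$\ell|k_n(x)|+|\Psi(x)-\operatorname{sign}x|\le C_q\Gamma(1+|x|/\ell)^{-q},\qquad \int x^2k_n=c_k\ell^2-\frac v{n''}.\tag{A.11}$$

If $m_G>2\delta_1$, then (A.1) gives $0\le S_n^*\le b+2\delta_1$ w.o.p., and the loss is at most $b^2$. So assume $m_G\le2\delta_1$. Then w.o.p.
$$\min(\tilde S,\delta_1/2)\le S_n^*\le b.\tag{A.12}$$

#### Reduction to a single block

Put $e_i=(1-U_i)\operatorname{sign}(X_i)-U_i$. These are independent fair signs. We shall construct, for each block, a variable $Q_B=O(\Gamma)$ such that
$$\begin{gathered}S_B\ge\sigma\operatorname{ave}_Be_i+Q_B\quad\text{and}\quad|Q_B|\le Cn^{-1/2-2\eta}\quad\text{w.o.p.},\\ EQ_B\ge-\tfrac\lambda2c_k\ell^2-Cn^{-5/4+5\eta}.\end{gathered}\tag{A.13}$$

This suffices. Indeed, let $S^\circ=(\sigma/n)\sum e_i$ and $Q=\sum_B(|B|/n)Q_B$. W.o.p., $|S^\circ+Q|\le\delta_1/2$, so (A.12) gives $S^\circ+Q\le S_n^*\le b$. The loss is thus w.o.p. at most $(b-S^\circ-Q)^2$, and
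$$E(b-S^\circ-Q)^2=b^2+\sigma^2/n-2b\,EQ+O(n^{-1-2\eta}).$$
Since $n''\ge(1-\eta)n-2$, we obtain
$$\limsup_n\, n\log n\Big(R_n(S_n^*)-b^2-\frac{\sigma^2}n\Big)\le\frac{b\lambda\,(1/6+\eta)(1/I+\eta)(2\pi+\eta)^2}{(1/2-10\eta)(1-\eta)} .$$
The right side tends to $c^*$ as $\eta\to0$. A diagonal choice $\eta=\eta_n$ then completes the proof. It remains to establish (A.13).

#### The test block

Let
$$E_1=[-\delta_3/2,\delta_3/2],\qquad E_2=[-3\delta_3/2,3\delta_3/2],\qquad E_3=(\delta_3/2,\infty).$$
By Bernstein's inequality, w.o.p. in every block,
$$\big|\operatorname{ave}U_i1_{E_j}(X_i)-\mu(E_j)\big|\le(\mu(E_j)+a_n)/10,\qquad j=1,2,3.\tag{A.14}$$
The block $B'$ has the following properties w.o.p.

- **(i)** $|M|\le3\delta_1$, and the empirical distribution function of $B'$ is uniformly within $\delta_1$ of $G$.
- **(ii)** $d_+\le C\delta_1$.
- **(iii)** If $d_0\le a_n$, then $\mu(E_1)\le2a_n$. If $d_0>a_n$, then $\mu(E_2)\ge a_n/2$.

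Property (i) follows from (A.1) and the DKW inequality.

For (ii), note that the ideal part of $G$ has density $p$ on $(0,\infty)$. So (i) gives, for $x\ge0$,
$$\hat G(x,\infty)\ge P(x,\infty)-C\delta_1,\qquad \hat G(0,x]\ge P(0,x]-C\delta_1 .$$
Since $\hat G(0,\infty)\le1/2$, the second inequality implies $\hat G(x,\infty)\le P(x,\infty)+C\delta_1$.

For (iii), the uncontaminated observations contribute
$$2p_0\delta_3+O\big(\delta_3^2+\sqrt{\delta_3/n}\,\log n\big)=2p_0\delta_3+o(a_n)$$
to $\hat G[-\delta_3,\delta_3]$. This holds w.o.p. uniformly in $|M|\le3\delta_1$, by Bernstein's inequality for intervals with endpoints on a grid of mesh $1/n$. Now use $E_1\subset[M-\delta_3,M+\delta_3]\subset E_2$ and (A.14).

If one of (i)–(iii) fails, put $Q_B=0$. From here on we condition on a block $B'$ satisfying them. All bounds are uniform in that block.

#### The uncontaminated observations

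We treat both branches together. On rejection, read $T=M$ and $\Psi=\Psi^\circ$, and read $k_n$ as the uniform density on $[-2\delta_3,2\delta_3]$. Then
$$T+\sigma\operatorname{ave}_B\big[\Psi(X_i-T)-e_i\big]=Q^{\rm id}+\sigma\operatorname{ave}_BU_i\big(1+\Psi(X_i-T)\big),\tag{A.15}$$
where
$$Q^{\rm id}=T+\sigma\operatorname{ave}_B(1-U_i)\big(\Psi(X_i-T)-\operatorname{sign}X_i\big).$$
Put
$$\Theta(y)=y-2\sigma(1-\varepsilon)\big(F(y-b)-F(-b)\big)=-\lambda y^2/2+O(|y|^3).$$
As $T$ is independent of $B$, we have for $|T|\le C\delta_2$
$$E[Q^{\rm id}\mid T]=\int\Theta(T+y)k_n(y)\,dy=-\frac\lambda2\Big(T^2+\int y^2k_n\Big)+O(\Gamma\delta_3^3),\tag{A.16}$$
where $\Gamma\delta_3^3=n^{-5/4+5\eta}$.

For such $T$, the summands of $Q^{\rm id}$ are $O(\Gamma)$ if $|X_i|\le3\delta_3$, and $O(n^{-2})$ otherwise. Bernstein's inequality and (A.16) give, w.o.p.,
$$|Q^{\rm id}|\le C\Gamma a_n=Cn^{-1/2-2\eta}.$$

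#### Case (I): rejection

Put $Q_B=Q^{\rm id}+n^{-1+7\eta}$. By (A.16), $EQ^{\rm id}=O(n^{-1+6\eta})$, so $EQ_B\ge0$ for large $n$. The last term of (A.15) is nonnegative.

If $d_->\delta_2$, then $\operatorname{sign}(d_--d_+)=1$ by (ii), and (A.13) follows.

Otherwise, again by (ii), the rejection is due to $d_0>a_n$. On $E_2$ we have $1+\Psi^\circ(x-M)\ge1/5$. By (iii) and (A.14), the last term of (A.15) is w.o.p. at least a positive multiple of $a_n$. This exceeds $2n^{-1+7\eta}$, so (A.13) holds whatever the sign of $d_--d_+$.

#### Case (II): acceptance

By (i), the law of $X_i-M$ is now within Kolmogorov distance $C\delta_2$ of $P$. The functions $\rho$, $\kappa_\pm$ and their squares have bounded variation, and $\kappa_+$ and $\kappa_-$ have the same variance under $P$. Therefore
$$\begin{gathered}\beta:=ET=O(\delta_2),\qquad n''\operatorname{Var}T=v+O(\delta_2),\\ EW_\pm=O(\delta_2),\qquad \operatorname{Var}W_+-\operatorname{Var}W_-=O(\delta_2/n).\end{gathered}\tag{A.17}$$
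By Hoeffding's inequality, $T$ and $W_\pm$ are $O(\delta_2)$ w.o.p.

*The bias of $T$.* Let $a=\mu(E_3)$. By (iii), $\mu[M,\infty)\le a+2a_n$. Using $\int_0^\infty\kappa s\,dP=0$ and $M^2\le a_n$, we get
$$EW_+=\int_0^\infty\kappa(y)\big[(1-\varepsilon)f(y+M-b)-p(y)\big]dy+O(a+a_n)=O(a+a_n).$$
Likewise,
$$M+\sigma E\operatorname{sign}(X_i-M)=\Theta(M)+O(a+a_n)=O(a+a_n).$$
Since $\rho=\sigma\operatorname{sign}+\kappa_++\kappa_-$, it follows that $\beta=EW_-+O(a+a_n)$. With (A.17),
$$E(W_-^2-W_+^2)=\beta^2+O\big(\delta_2\min(a+a_n,\delta_2)\big).$$
Combine this with (A.11), (A.16) and (A.17). Both $\beta^2$ and $v/n''$ cancel, leaving
$$E\Big[Q^{\rm id}+\frac\lambda2(W_-^2-W_+^2)\Big]=-\frac\lambda2c_k\ell^2+O\big(n^{-5/4+5\eta}+\delta_2^21_{\{a\ge a_n\}}\big).\tag{A.18}$$

*Contamination near the median.* Let $Q^{\rm di}$ be the part of the last term of (A.15) that comes from $X_i\in E_1$. By (iii) and (A.14), $|Q^{\rm di}|\le C\Gamma a_n$ w.o.p.

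The variable $T-\beta$ is an average of independent bounded centered variables. Expand the logarithm of its characteristic function, with a third order remainder $O(n|\xi|^3/(n\ell)^3)$. By (A.17), for $|\xi|\le2\pi+\eta$,
$$Ee^{-i\xi(T-\beta)/\ell}=e^{-\alpha\xi^2/2}\big(1+O(\xi^2\delta_2\log n)\big).$$
The error here is relative, so the deconvolution does not amplify it. From
$$\Psi(x)=\frac1\pi\int\hat k(\xi)\,e^{\alpha\xi^2/2}\,\frac{\sin(\xi x/\ell)}\xi\,d\xi$$
we obtain, uniformly in $x$,
$$E\Psi(x-T)=\psi\big((x-\beta)/\ell\big)+O(\delta_2\log n).$$
Since $\psi\ge-1$ and $\mu(E_1)\le2a_n$,
$$EQ^{\rm di}\ge-Ca_n\delta_2\log n\ge-Cn^{-5/4+5\eta}.\tag{A.19}$$

*The remaining contamination.* By (A.11), contaminated observations to the left of $E_1$ contribute at least $-n^{-2}$ to (A.15), w.o.p. Those in $E_3$ have $1+\Psi(X_i-T)\ge1$. By (A.14), they contribute at least $\frac\sigma2a_n1_{\{a\ge a_n\}}$, w.o.p. We therefore put
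$$Q_B=Q^{\rm id}+\frac\lambda2(W_-^2-W_+^2)+Q^{\rm di}+\frac\sigma2a_n1_{\{a\ge a_n\}}-n^{-2}.$$
The first line of (A.13) follows from the bounds above. The second follows from (A.18) and (A.19), because $\delta_2^2=o(a_n)$. ∎

### A.6 Proof of Proposition 3.4

The lower bound holds because $R_n'\ge R_n$.

For the upper bound, condition on $X_i^{\rm di}=x_i$ for all $i$. Take $\rho=\sigma\operatorname{sign}$, so that $v=\sigma^2$ and $\kappa_\pm=0$. Apply the estimator to a randomly permuted sample. Averaging over the permutations afterwards can only lower the MSE.

Let $\mu$ be $\varepsilon$ times the empirical law of the $x_i$, and define $\mu_B$ likewise for each block. The inequalities of Hoeffding and Bernstein hold for sampling without replacement (Hoeffding 1963, Theorem 4). So w.o.p. the permutation is such that every $\mu_B$ is within Kolmogorov distance $o(\delta_1)$ of $\mu$ and
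$$|\mu_B(E_j)-\mu(E_j)|=o(\mu(E_j)+a_n),\qquad j=1,2,3.$$

Fix such a permutation. The observations are independent, and the pairs $(U_i,X_i^{\rm id})$ are i.i.d. The concentration bounds, the calculations of means and the expansion of the characteristic function in subsection A.5 remain valid with block averages of laws. The DKW inequality is replaced by Hoeffding's inequality on a grid of $n$ quantiles.

Only the variance of $T$ in (A.17) needs a new argument. On acceptance, $G[M,\infty)\le1/2+C\delta_2$, while the ideal part gives this set mass at least $1/2-C\delta_1$. So only a fraction $O(\delta_2)$ of the indices in $B''$ have $x_i\ge M$. For all other indices, $\operatorname{sign}(X_i-M)$ takes the values $\pm1$ and has mean $O(\delta_1)$. Thus $n''\operatorname{Var}T=\sigma^2+O(\delta_2)$.

The upper bound follows with $\sigma^2$ in place of $1/I$. ∎

### A.7 Proof of Theorem 2.2

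We may pass to a subsequence on which $n(R_n(S_n)-b^2)$ converges to its lower limit, and assume that this limit is less than $\infty$. Write $S=S_n$, and let $\bar S$ be its projection onto $[-\bar\theta,\bar\theta]$.

Use subsection A.4 with $u\equiv0$ and $m=0$, so that $A=0$. By (A.3) and (A.10), the average risk of $\bar S$ under $q_+$ and $q_-$ is at least $b^2+\sigma^2/n-o(1/n)$. By (A.10) also $z\to0$, so $S\to0$ in $P^n$-probability.

Monotonicity and equivariance make $S$ Lipschitz in the maximum norm. Its partial derivatives exist almost everywhere and are translation invariant. They satisfy $\partial_iS\ge0$ and $\sum_i\partial_iS=1$.

**Moving the contamination.** Let $\phi\in C^2$ be even, nondecreasing on $[0,\infty)$, zero near 0 and constant near infinity, with $|\phi'(x)|\le2(1-\eta)|x|$. Put $\phi_-=\phi1_{(-\infty,0)}$ and
$$\mathcal T_\nu(y)=y-\nu\lambda\,\phi_-(\sqrt n\,y)/n,\qquad 0\le\nu\le1.$$
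Where $\mathcal T_1'(y)\ne1$, we have $y<0$ and $|y|\asymp n^{-1/2}$. There, for large $n$,
$$\frac{q_+(y)}{(1-\varepsilon)f(y-b')}\ge1+2\lambda|y|-\frac Cn\ge\mathcal T_1'(y).$$
Hence, for all $y$,
$$q_+(y)/\mathcal T_1'(y)\ge(1-\varepsilon)f(y-b')\ge(1-\varepsilon)f(\mathcal T_1(y)-b').$$
So the image of $q_+$ under $\mathcal T_1$ still lies in the neighborhood of $\theta=b'$.

**The increase in risk.** Let $Y$ be a sample from $q_+$, and put $Y_i^\nu=\mathcal T_\nu(Y_i)$. The image of $P$ under $\mathcal T_\nu$ has $\chi^2$-divergence $O(n^{-3/2})$ from $P$, and so has $q_+$. Hence the total variation distance between the law of $Y^\nu$ and $P^n$ tends to zero, uniformly in $\nu$.

Each $Y^\nu$ has a density, so the chain rule applies for almost all $(\nu,Y)$. Passing from $Y^0$ to $Y^1$ therefore increases the risk by
$$\frac{2\lambda}n\int_0^1E\Big[(b'-\bar S(Y^\nu))\sum_i\partial_i\bar S(Y^\nu)\,\phi_-(\sqrt n\,Y_i)\Big]d\nu .$$
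The expression in brackets is bounded, and $\sqrt n\,|Y_i-Y_i^\nu|=O(n^{-1/2})$. Since $S\to0$ in probability, the increase equals
$$\frac{2b\lambda}n\Big(E_{P^n}\sum_i\partial_iS(Y)\,\phi_-(\sqrt n\,Y_i)+o(1)\Big).$$

Average this with the mirrored construction for $q_-$. If the index $\iota$ is drawn with probabilities $\partial_iS(Y)$, we obtain
$$n\big(R_n(S)-b^2\big)\ge\sigma^2+b\lambda\,E_{P^n}\phi(\sqrt n\,Y_\iota)-o(1).$$
Now $Y_\iota$ is a randomized equivariant estimator in the location family generated by $p$. This family is differentiable in quadratic mean, with Fisher information $I$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), applied to the bowl-shaped loss $\phi$, gives
$$\liminf_n E_{P^n}\phi(\sqrt n\,Y_\iota)\ge\int\phi\,d\mathcal N(0,1/I).$$
Let $\phi(x)$ tend to $(1-\eta)x^2$, and then let $\eta\to0$. ∎
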